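# A UNIVERSAL COMPARISON THEOREM UNDER RANDOM CENSORSHIP

Claude

*Autonomous unpublished manuscript*

Independent, identically distributed lifetimes are censored on the right by an independent sequence of the same kind. Consider the ratio of the product-limit estimator to the true survival function below the largest observation, and prescribe bounds for it as arbitrary functions of the sample size and the number at risk. The probability that these bounds are ever violated is shown to be at most an absolute constant times the same probability for uncensored uniform samples. Nothing is assumed about the two distributions or about the regularity of the bounds. Hence every almost sure bound of this form for the empirical distribution function holds unchanged under censorship. Ratio laws, laws of the iterated logarithm and integral tests follow, with the best constants valid for all models. The proof also determines, up to absolute factors, the probability that uniform order statistics ever cross a given boundary.

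**1. Main results.** Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be independent random variables, the $X_j$ with distribution function $F$ and the $Y_j$ with distribution function $G$. Neither function need be continuous, and $Y_j=\infty$ is allowed. The data are $Z_j=X_j\wedge Y_j$ and $\delta_j=I\{X_j\le Y_j\}$. Write $Z_{1,n}\le\dots\le Z_{n,n}$ for the first $n$ observations in order, uncensored ones first within a tie, and $\delta_{j,n}$ for their indicators. The Kaplan–Meier estimator, the number at risk after $x$ and the ratio to be studied are given, for $x<Z_{n,n}$, by

$$
1-\hat F_n(x)=\prod_{j:\,Z_{j,n}\le x}\Big(1-\frac{\delta_{j,n}}{n-j+1}\Big),\qquad R_n(x)=\sum_{j=1}^nI\{Z_j>x\},\qquad \rho_n(x)=\frac{1-\hat F_n(x)}{1-F(x)}.
$$

We write $P_0$ for probability in the complete-sample model, where $F$ is uniform on $(0,1)$ and $Y_j=\infty$. The letter $C$ denotes positive absolute constants, and $f\asymp g$ means that $C^{-1}\le f/g\le C$.

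Following Stute (1994), Csörgő (1996) asked what can be said about $\hat F_n$ near the largest observations when nothing is known about the censoring. For continuous $F$ he bounded $\rho_n-1$ almost surely up to $Z_{n-k_n,n}$, for regular sequences $k_n\ge\log n$, and conjectured the rate $(k_n^{-1}\log\log n)^{1/2}$. In his Remark 6 he asked for a censored counterpart of Wellner's (1978) strong ratio theory. Giné and Guillou (1999) proved the conjectured rate up to a constant, for continuous $F$ and sufficiently fast growing $k_n$. This also bounds the ratio in that range.

Other work concerns particular functionals. Gu and Lai (1990) and Chen and Lo (1997) obtained strong laws under conditions on the censoring. For fixed $n$, Gill (1980) proved a linear bound, and Bitouzé, Laurent and Massart (1999) an inequality of Dvoretzky–Kiefer–Wolfowitz type.

For complete samples much more is known, including exact constants, integral tests and laws that reach the extreme observation. We show that the upper-class half of this theory transfers as a whole. When errors are indexed by the number at risk, the worst case is the absence of censoring.

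Let $I_{n,k}=[\alpha_{n,k},\beta_{n,k}]\subset[0,\infty]$, $1\le k\le n<\infty$, be any nonrandom intervals, and put

$$
B_n=\{\rho_n(x)\notin I_{n,R_n(x)}\text{ for some }x<Z_{n,n}\}.
$$

THEOREM 1. *There is an absolute constant $C_0$ such that, for all $F$, $G$ and $\{I_{n,k}\}$,*

$$
P\Big\{\bigcup_{n\ge1}B_n\Big\}\le C_0\,P_0\Big\{\bigcup_{n\ge1}B_n\Big\}.\tag{1.1}
$$

*Consequently,*

$$
P_0\{B_n\text{ i.o.}\}=0\quad\text{implies}\quad P\{B_n\text{ i.o.}\}=0.\tag{1.2}
$$

*For a single sample size,*

$$
P\{B_n\}\le6P_0\{B_n\}.\tag{1.3}
$$

The intervals are the same on both sides. They are not enlarged, and they need not be monotone in either index. Since $P_0$ is one of the models, (1.2) identifies exactly which systems of intervals are eventually respected in every censorship model.

The second theorem evaluates the right side of (1.1). Let $U_{1,n}\le\dots\le U_{n,n}$ be the order statistics of the first $n$ terms of an independent uniform $(0,1)$ sequence $U_1,U_2,\dots$. A *triple* $\pi=(n,c,s)$ consists of integers $1\le c\le n$ and a number $0<s<c/n$. Associate with it the event $A_\pi=\{U_{c,n}<s\}$ and the quantities

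$$
d=n-c,\quad\mu=ns,\quad\nu=n(1-s),\quad\Delta=c-\mu=\nu-d,
$$

$$
a=c\log\frac c\mu+d\log\frac d\nu,\qquad w=\frac{\Delta^2}{c\wedge\nu},
$$

where $0\log0=0$. We call $a$ the *level* of $\pi$. Primed symbols refer to a triple $\pi'$, and

$$
D(\pi,\pi')=\Big|\log\frac n{n'}\Big|+\Big|\log\frac{s(1-s')}{s'(1-s)}\Big|.
$$

Put $\gamma=10^{-4}$, and let $a_0$ be a sufficiently large absolute constant. A family of triples is *admissible* if it has at most one member for each pair $(n,c)$, all levels are at least $a_0$, and only finitely many members have level below any given bound. Excluding small levels loses nothing, because $P\{A_\pi\}$ is then bounded away from zero.

List an admissible family by nondecreasing level. Keep a triple $\pi'$ unless $D(\pi,\pi')\le\gamma/w$ for some $\pi$ kept earlier. The triples kept form the *skeleton*.

THEOREM 2. *Let $\mathcal T$ be admissible, and let $\Sigma$ be the sum of $P\{A_\pi\}$ over its skeleton. Then*

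$$
C^{-1}(\Sigma\wedge1)\le P\Big\{\bigcup_{\pi\in\mathcal T}A_\pi\Big\}\le C(\Sigma\wedge1).\tag{1.4}
$$

*The probability that infinitely many $A_\pi$, $\pi\in\mathcal T$, occur is $0$ if $\Sigma<\infty$ and $1$ if $\Sigma=\infty$.*

The closest predecessors of Theorem 2 are the series tests of Chung (1949), Robbins and Siegmund (1972), Shorack and Wellner (1978) and Klass (1985). Each treats one statistic and a monotone boundary. We know of no earlier version for arbitrary boundaries in both indices.

Section 2 draws consequences. Section 3 states the four propositions behind the theorems, Section 4 contains the proofs, and Section 5 adds some remarks.

**2. Some applications.** In this section $F$ and $G$ are arbitrary unless otherwise stated, and limit relations hold almost surely. Each of (2.1)–(2.6) is known under $P_0$, from the sources named; see also Shorack and Wellner (1986). Each says that $B_n$ occurs finitely often for suitable intervals, after the constant in a limit superior is increased by an arbitrary $\varepsilon>0$. Thus (1.2) proves it under censorship. Under $P_0$ the inequalities are equalities and the series conditions are necessary, so none of the statements can be improved universally.

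2.1. *Strong ratio laws.* The results of Shorack and Wellner (1978) give two laws on the whole range of the data. If $0<\lambda_n$ is nondecreasing and $\sum(n\lambda_n)^{-1}<\infty$, then

$$
P\Big\{\sup_{x<Z_{n,n}}\rho_n(x)>\lambda_n\text{ i.o.}\Big\}=0.\tag{2.1}
$$

In the other direction,

$$
\limsup_{n\to\infty}\frac1{\log\log n}\sup_{x<Z_{n,n}}\frac1{\rho_n(x)}\le1.\tag{2.2}
$$

Next let $k_n/\log\log n\to t\in(0,\infty)$, and let $y_-<1<y_+$ be the roots of $y-1-\log y=1/t$. From Kiefer (1972) and Wellner (1978),

$$
\limsup_{n\to\infty}\sup_{R_n(x)\ge k_n}\rho_n(x)\le\frac1{y_-},\qquad
\limsup_{n\to\infty}\sup_{R_n(x)\ge k_n}\frac1{\rho_n(x)}\le y_+.\tag{2.3}
$$

Letting $t\to\infty$ shows that $\rho_n\to1$ uniformly on $\{R_n\ge k_n\}$ whenever $k_n/\log\log n\to\infty$. These statements supply the ratio theory requested by Csörgő.

2.2. *Laws of the iterated logarithm.* Let $k_n$ be real numbers with $k_n\uparrow\infty$, $k_n/n\downarrow0$ and $k_n/\log\log n\to\infty$. The results of Kiefer and Wellner give Csörgő's conjectured law with its exact universal constant:

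$$
\limsup_{n\to\infty}\sqrt{\frac{k_n}{\log\log n}}\ \sup_{R_n(x)\ge k_n}\frac{|\hat F_n(x)-F(x)|}{1-F(x)}\le\sqrt2.\tag{2.4}
$$

By (2.3), the denominator may be replaced by $1-\hat F_n(x)$. Csáki's (1977) law for the standardized empirical process becomes

$$
\limsup_{n\to\infty}\ \sup_{\log n\le R_n(x)\le n-\log n}\sqrt{\frac{nR_n(x)}{[n-R_n(x)]\log\log n}}\ |\rho_n(x)-1|\le2.\tag{2.5}
$$

Second-order information is preserved as well. Define the product-limit estimator of $G$ by $1-\hat G_n=R_n/[n(1-\hat F_n)]$. If $\lambda_n\uparrow\infty$ and $\sum n^{-1}\lambda_n^2e^{-2\lambda_n^2}<\infty$, then Chung's (1949) test gives

$$
P\Big\{\sup_{x<Z_{n,n}}\sqrt n\,[1-\hat G_n(x)]\,|\hat F_n(x)-F(x)|>\lambda_n\text{ i.o.}\Big\}=0.\tag{2.6}
$$

2.3. *Confidence bands.* Any distribution-free band for a complete sample, such as Owen's (1995), defines intervals $I_{n,k}$. If its error probability is at most $\varepsilon/6$, then by (1.3)

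$$
\frac{1-\hat F_n(x)}{\beta_{n,R_n(x)}}\le1-F(x)\le\frac{1-\hat F_n(x)}{\alpha_{n,R_n(x)}}\quad\text{for all }x<Z_{n,n}
$$

with probability at least $1-\varepsilon$. By (1.1), bands valid simultaneously for all $n$ transfer in the same way, with $C_0$ in place of 6. In contrast, the Hall–Wellner band can fail on the whole range even asymptotically [Chen and Ying (1996)].

**3. Basic propositions.** Put $\Psi=-\log(1-F)$. We may assume that $X_j=\inf\{x:\Psi(x)\ge\xi_j\}$, where the $\xi_j$ are independent standard exponential variables, independent of the $Y_j$. Let $\zeta_j=\xi_j\wedge\Psi(Y_j)$.

Order the observations by $\zeta_j$, breaking ties first by $Y_j$ and then by independent uniform labels. Almost surely, ties among the $\zeta_j$ involve only censored observations. Also, $Z_j\le x$ implies $\zeta_j\le\Psi(x)$, while $Z_j>x$ implies $\zeta_j\ge\Psi(x)$. Hence this order refines that of Section 1.

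Ranks are counted from the top, so that the largest observation has rank 1. Let $\mathcal C_n$ be the set of ranks of the censored observations among the first $n$. Let $\zeta_{1,n}\le\dots\le\zeta_{n,n}$ be the ordered values, with $\zeta_{0,n}=0$, and set

$$
Q_{k,n}=\prod_{j\in\mathcal C_n,\ j>k}\Big(1-\frac1j\Big),\qquad
V^-_{k,n}=Q_{k,n}e^{-\zeta_{n-k+1,n}},\qquad V^+_{k,n}=Q_{k,n}e^{-\zeta_{n-k,n}}.
$$

If $R_n(x)=k\ge1$, then $[1-\hat F_n(x)]Q_{k,n}=k/n$, and therefore

$$
V^-_{k,n}\le\frac k{n\rho_n(x)}\le V^+_{k,n}.\tag{3.1}
$$

The symbol $v_{c,n}$ stands for either of two arrays. The *first array* is $v_{c,n}=V^-_{c,n}$, $1\le c\le n$. The *second array* is $v_{c,n}=1-V^+_{n-c,n}$, $1\le c<n$; for it, only triples with $c<n$ are considered. Both arrays are nondecreasing in $c$. Under $P_0$ they consist of order statistics of the $1-X_j$ and of the $X_j$, respectively.

The first proposition completes a censored sample without changing its ranks. It combines Rényi's representation with the addition of an exponential residual to a censored waiting time, as in Crowley and Hu (1977). Related products of beta variables indexed by risk sets appear in Fay, Brittain and Proschan (2013). Let $\mathcal D$ be the $\sigma$-algebra generated by all the $\xi_j$, $Y_j$ and labels.

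PROPOSITION 1. *Fix $n$. On an extended space there are uniform order statistics $U^*_1\le\dots\le U^*_n$, with $U^*_{n+1}=1$, such that for $1\le k\le n$,*

$$
P\{U^*_k\le V^-_{k,n}\mid\mathcal D\}\ge\tfrac16,\qquad P\{U^*_{k+1}\ge V^+_{k,n}\mid\mathcal D\}\ge\tfrac16.\tag{3.2}
$$

*Hence, for either array and any numbers $s_c$,*

$$
P\{v_{c,n}<s_c\text{ for some }c\}\le6P\{U_{c,n}<s_c\text{ for some }c\}.\tag{3.3}
$$

The completions for different $n$ do not come from one sequence, so another argument is needed to connect sample sizes. It uses a form of the reverse martingale of Stute and Wang (1993). Let $\mathcal E_n$ be the $\sigma$-algebra of events in $\mathcal D$ that are invariant under permutations of the first $n$ indices.

PROPOSITION 2. *Let $1\le k\le n$, $i=n-k$, $u\ge1$ and $0\le n-m\le n/(80u)$, all these being integers. Let $k^*$ count those of the $k$ largest of the first $n$ observations whose index is at most $m$. Put $\chi=Q_{k^*,m}/Q_{k,n}$. Given $\mathcal E_n$, with probability at least $1/2$ all of the following hold:*

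(a) *no observation with index in $(m,n]$ is among the $u$ largest or the $u$ smallest;*

(b) $|k^*-km/n|\le\sqrt{ik/(nu)}$;

(c) $|\chi-1|\le\sqrt{i/[nu(k\vee u)]}$;

(d) $k^*\ge1$, $V^-_{k^*,m}\le\chi V^-_{k,n}$ *and* $V^+_{k^*,m}\ge\chi V^+_{k,n}$.

The last two propositions show that $1/w$ is the correct scale for the skeleton. Within that distance all censored crossings cost no more than one uncensored crossing, up to a constant. Beyond it, uncensored crossings are nearly independent.

PROPOSITION 3. *Let $\pi$ have level $a\ge a_0$. Let $\mathcal N$ be a finite set of triples with $a'\ge a$ and $D(\pi,\pi')\le\gamma/w$. Then, for either array,*

$$
P\{v_{c',n'}<s'\text{ for some }\pi'\in\mathcal N\}\le CP\{A_\pi\}.
$$

Put $K=2e^4$, and call a triple *sparse* if $c\ge K\mu$.

PROPOSITION 4. *Let $\mathcal S$ be a finite subset of a skeleton, with either all or none of its members sparse. Put $\Sigma_{\mathcal S}=\sum_{\pi\in\mathcal S}P\{A_\pi\}$. Then*

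$$
\sum_{\pi,\pi'\in\mathcal S}P\{A_\pi\cap A_{\pi'}\}\le C(\Sigma_{\mathcal S}+\Sigma_{\mathcal S}^2).
$$

**4. Proofs.** We use the following standard facts.

- A variable with a log-concave density is at most its mean with probability at least $1/e$. This is Grünbaum's inequality; see Lovász and Vempala (2007).
- If the mean of a binomial law is an integer, it is a median [Kaas and Buhrman (1980)].
- If $N$ is a sum of $n$ independent indicators with $EN=np$, and $c\ge np+1$ is an integer, then $P\{N\ge c\}\le P\{\mathrm{Bin}(n,p)\ge c\}$ [Hoeffding (1956)].
- For such a sum, $\max_jP\{N=j\}\le C(1+\operatorname{Var}N)^{-1/2}$, by Fourier inversion.
- In a finite product probability space, the probability that $A$ and $A'$ occur and are certified by disjoint sets of coordinates is at most $P\{A\}P\{A'\}$ [van den Berg and Kesten (1985), Reimer (2000)].

LEMMA 1. *Let $\varepsilon_j$ be independent standard exponential variables, let $J\subset\{2,3,\dots\}$ be finite, and put $T=\sum_{j\in J}[\varepsilon_j/j+\log(1-1/j)]$. Then $Ee^T=1$, and both $P\{T\le0\}$ and $P\{T\ge0\}$ are at least $1/6$.*

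PROOF. Assume that $J$ is nonempty. Direct calculation gives $Ee^T=1$ and $-1/2\le ET\le0$. As $T$ has a log-concave density, $P\{T\le0\}\ge1/e$.

Put $p=P\{T>0\}$. The survival function is log-concave, so for some $h>0$ we have $P\{T>t\}\le pe^{-ht}$ for all real $t$. Thus $T$ is stochastically smaller than $(\varepsilon_1+\log p)/h$. If $h\le3/2$, comparing means gives $p\ge e^{-7/4}$. If $h>3/2$, comparing exponential moments gives $p\ge(1-1/h)^h\ge3^{-3/2}$. Both bounds exceed $1/6$. $\square$

For a triple, put $\sigma^2=\mu\wedge\nu$, $\kappa=c\wedge(d+1)$ and $\theta=\log[c\nu/(d\mu)]\in(0,\infty]$. The triple is of

- *type 0* if $\Delta\le\sigma^2/2$;
- *type 1* if $\mu\le\nu$ and $\Delta>\mu/2$;
- *type 2* if $\nu<\mu$ and $\Delta>\nu/2$.

These correspond to a Gaussian deviation, a cluster and a gap.

LEMMA 2. (i) *For every triple, $w\le2a$, $w\le c$, $w\asymp a\wedge c$ and*

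$$
\frac{\Delta^2}{2c}+\frac{\Delta^2}{2\nu}\le a\le\frac{\Delta^2}{2\mu}+\frac{\Delta^2}\nu.\tag{4.1}
$$

*For type 0, $w\asymp a\asymp\Delta^2/\sigma^2$. For type 1, $w\ge c/9$. For type 2, $\nu/4\le w\le\nu$ and $w\asymp a$.*

(ii) *If $\mu'\ge\lambda\mu$, $\nu'\ge\lambda\nu$ and $a'\ge\lambda a$ for some $\lambda>0$, then $\Delta'\ge\lambda\Delta$.*

(iii) *If $a$ exceeds an absolute constant, then*

$$
P\{A_\pi\}\asymp\frac{e^{-a}}{(\theta\wedge1)\sqrt\kappa}\asymp\frac{e^{-a}}{\sqrt{a\wedge\kappa}}.\tag{4.2}
$$

PROOF. Taylor's formula gives

$$
a=\int_0^\Delta(\Delta-t)\Big[\frac1{\mu+t}+\frac1{\nu-t}\Big]dt.\tag{4.3}
$$

This yields (4.1). The rest of (i) follows type by type, using $w\le\Delta\le c\wedge\nu$. The integral is homogeneous of degree one in $(\mu,\nu,\Delta)$, decreasing in $\mu$ and $\nu$, and strictly increasing in $\Delta$. This proves (ii).

For (iii), let $N=\#\{j\le n:U_j<s\}$, so that $A_\pi=\{N\ge c\}$. By Stirling's formula, $P\{N=c\}\asymp e^{-a}/\sqrt\kappa$. For $0\le j<d$,

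$$
\frac{P\{N=c+j+1\}}{P\{N=c+j\}}=e^{-\theta}\,\frac{1-j/d}{1+(j+1)/c}.
$$

For types 1 and 2, $\theta\ge\log(3/2)$ and $\kappa\le Ca$, which gives (4.2).

For type 0 put $\tau=\sigma^2/\Delta\ge2$. Then $\theta\asymp1/\tau$, $\kappa\asymp\sigma^2$ and $\tau\asymp\sigma/\sqrt a$. The displayed ratios are at most $e^{-\theta}$, and their product over $j\le\tau$ is at least $\exp(-C-C\tau^2/\sigma^2)$. Hence $P\{N\ge c\}\asymp\tau P\{N=c\}$, as required. $\square$

PROOF OF PROPOSITION 1. Take independent standard exponential variables $\varepsilon_j$, independent of $\mathcal D$, and put

$$
e_j=j(\zeta_{n-j+1,n}-\zeta_{n-j,n})+\varepsilon_jI\{j\in\mathcal C_n\},\qquad j=n,n-1,\dots,1.
$$

Condition on the censoring variables and the labels, and reveal the observations in increasing order, together with the $\varepsilon$'s used. When $j$ observations remain, their residuals $\xi_l-\zeta_{n-j,n}$ are independent and standard exponential. So $j$ times the least residual is a standard exponential variable $W$.

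Let $t\in[0,\infty]$ be $j$ times the distance from $\zeta_{n-j,n}$ to the least remaining $\Psi(Y_l)$. This number is already known. We have $e_j=W$ if $W\le t$, and $e_j=t+\varepsilon_j$ otherwise. Hence $e_j$ is conditionally standard exponential, and the $e_j$ are independent.

By Rényi's representation, $U^*_k=\exp(-\sum_{j=k}^ne_j/j)$ are uniform order statistics. Let $T_k$ be the variable of Lemma 1 for $J=\{j\in\mathcal C_n:j>k\}$. Then

$$
U^*_{k+1}=V^+_{k,n}e^{-T_k},\qquad U^*_k\le V^-_{k,n}e^{-T_k}.\tag{4.4}
$$

Lemma 1 gives (3.2). For (3.3), apply (3.2) at the least $c$ with $v_{c,n}<s_c$, which is $\mathcal D$-measurable. For the second array use also the symmetry of the uniform law. $\square$

PROOF OF PROPOSITION 2. We may assume that $m<n$, so that $u\le n/80$. Put $q=(n-m)/n\le1/(80u)$. Given $\mathcal E_n$, the samples of sizes $n-1,\dots,m$ arise by successive uniform deletions.

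Property (a) fails with probability at most $2uq\le2/80$. The hypergeometric variable $k^*$ has mean $km/n$ and variance at most $qik/n$, so (b) fails with probability at most $1/80$.

Place a cut below the $k$ largest observations. Deletions can only widen the gap between the observations adjacent to the cut. Hence (a) implies (d).

On (a), the ranks up to $u$ are unchanged, so $\chi$ is the same for $k$ and for $k\vee u$. In proving (c) we may therefore assume that $k\ge u$. When $l$ observations remain, let $k_l$ of them lie above the cut, and put $i_l=l-k_l$ and $M_l=Q_{k_l,l}$.

In a uniformly random arrangement of these $l$ observations, the one of rank $j$ is an upper record with probability $1/j$, independently for different $j$. Thus $M_l$ is the probability that no censored observation below the cut is a record. The last observation in the arrangement is a record only if it has rank 1. If $k_l\ge1$, removing it does not affect the event. Conditioning on which observation comes last shows that $M_{l-1}$ has conditional mean $M_l$.

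If rank $r$ is deleted, then

$$
\frac{M_{l-1}}{M_l}=\Big(\frac r{r-1}\Big)^{I\{r\in\mathcal C_l,\ r>k_l\}}\prod_{j\in\mathcal C_l,\ j>r\vee k_l}\Big(1-\frac1{(j-1)^2}\Big).
$$

Now $\prod_{j=t+1}^l(1-(j-1)^{-2})=1-(l-t)/[t(l-1)]$. So the ratio differs from 1 by at most $i_l/[k_l(l-1)]$ if $r\le k_l$, and by at most $1/(r-1)$ otherwise. Its conditional variance is at most

$$
\frac1l\Big[\frac{i_l^2}{k_l(l-1)^2}+\sum_{r=k_l+1}^l\frac1{(r-1)^2}\Big]\le\frac{4i_l}{k_ll^2}.
$$

Stop when $k_l<k/2$ or $l=m$, and let $\bar\chi$ be the stopped value of $M_l/M_n$. Then

$$
E\{(\bar\chi-1)^2\mid\mathcal E_n\}\le\exp\Big(\frac{8i}k\sum_{l=m+1}^nl^{-2}\Big)-1\le\frac{32qi}{kn}.
$$

Thus $\bar\chi$ violates (c) with probability at most $32/80$. By Markov's inequality, $k_m<k/2$ with probability at most $2q\le2/80$. The four bounds sum to $37/80$. $\square$

PROOF OF PROPOSITION 3. By Lemma 2, $w\ge1/9$. Put

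$$
\lambda=e^{-\gamma/w},\qquad m=\lceil\lambda n\rceil,\qquad u=\lceil9w\rceil\le18w.
$$

Let $\pi'\in\mathcal N$. The ratios $s'/s$, $(1-s')/(1-s)$, $\mu'/\mu$ and $\nu'/\nu$ lie in $[\lambda,1/\lambda]$. Lemma 2(ii) gives $\Delta'\ge\lambda\Delta$. Also,

$$
0\le n'-m\le2\gamma n'/w\le n'/(80u),
$$

so Proposition 2 applies from $n'$ to $m$.

For each type we construct an event $M$, not depending on $\pi'$, such that

$$
P\{M\mid\mathcal E_{n'}\}\ge\tfrac12\ \text{ on }\{v_{c',n'}<s'\},\qquad P\{M\}\le CP\{A_\pi\}.\tag{4.5}
$$

This suffices. Indeed, the event that $n'$ is the largest sample size with a crossing in $\mathcal N$ belongs to $\mathcal E_{n'}$. Summing over $n'$ bounds the required probability by $2P\{M\}$.

*Type 1.* Here $c'=\mu'+\Delta'\ge\lambda c>c-1$, so $c'\ge c$. A crossing therefore implies $v_{c,n'}<s/\lambda$. Apply Proposition 2 at the cut belonging to this entry. Since $u\ge c$, property (a) keeps the index equal to $c$. We claim that

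$$
v_{c,m}\le(1+1/u)v_{c,n'}.
$$

For the first array this follows from (c) and (d). For the second, assume that $m<n'$, so that $c\le u\le n'/80$ and $\omega=(n'-c)/(m-c)\le1+1/u$. The $c$ smallest observations are unchanged, and for $l\le c$,

$$
\log\Big(1+\frac1{m-l}\Big)\le\omega\log\Big(1+\frac1{n'-l}\Big).
$$

Hence $1-v_{c,m}\ge(1-v_{c,n'})^\omega\ge1-\omega v_{c,n'}$, proving the claim.

Take $M=\{v_{c,m}<e^{2/c}s\}$. The density of $U_{c,n}$ at $y$, divided by $y^{c-1}$, is nonincreasing. So (3.3) and $m\le n$ give

$$
P\{M\}\le6P\{U_{c,n}<e^{2/c}s\}\le6e^2P\{A_\pi\}.
$$

*Type 2.* Now $d'\le\nu/\lambda-\lambda\Delta\le d+3\gamma\nu/w<d+1$, so $d'\le d$. A crossing implies $1-v_{n'-d,n'}>\lambda(1-s)$. Apply Proposition 2 at this entry. As $u>d$, property (a) makes the new index $m-d$. Moreover,

$$
1-v_{m-d,m}\ge(1-1/u)(1-v_{n'-d,n'}).
$$

For the second array this follows from (c) and (d). For the first, all observations below the cut survive and their ranks do not increase, so $\chi\le1$ and (d) suffices.

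Put $y=(1-1/u)\lambda(1-s)$ and $M=\{v_{m-d,m}<1-y\}$. By (3.3),

$$
P\{M\}\le6P\{\mathrm{Bin}(m,y)\le d\},\quad\text{whereas}\quad P\{A_\pi\}=P\{\mathrm{Bin}(n,1-s)\le d\}.
$$

We have $s>1/2$, $0\le n(1-s-y)\le1$ and $(n-m)(1-s)\le1$. The ratio of corresponding binomial terms is therefore at most $[(1-y)/s]^ns^{-(n-m)}\le e^4$. This proves (4.5).

*Type 0.* Put $\tau=\sigma^2/\Delta\ge2$, so that $\Delta/w\asymp\tau$ and $\sigma^2/w\asymp\tau^2$. Let $\bar c=\lceil\mu'+\lambda\Delta\rceil\le c'$. A crossing implies $v_{\bar c,n'}<s'$. Since $a_0$ is large, $\bar c\asymp\mu$ and $n'-\bar c\asymp\nu$.

Proposition 2, applied at this entry, gives an index $c^*$ with

$$
|c^*-\bar cm/n'|\le C\tau,\qquad v_{c^*,m}<s'+C\tau/n.
$$

For the second inequality, use (c) to bound $|\chi-1|s'$ in the first array, and $|\chi-1|(1-s')$ in the second, by $C\sqrt{\mu\nu/(n^3w)}$. Since $\bar cm/n'=ms'+\Delta+O(\tau)$ and $n|s'-s|\le C\tau^2$, we may take

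$$
M=\{j-mv_{j,m}>\Delta-C\tau\text{ for some }j\in J\},\qquad J=\{j:|j-ms-\Delta|\le C\tau^2\}.
$$

By (3.3) we may replace $v_{j,m}$ by $U_{j,m}$ at the cost of a factor 6. Let $j_0=\min J$, and let $j$ be the largest index at which the event then occurs. If $j>j_0$, the ratio $U_{j_0,m}/U_{j,m}$ is independent of $U_{j,m},\dots,U_{m,m}$, and has a log-concave beta density with mean $j_0/j\ge1-C/a$. So, with conditional probability at least $1/e$,

$$
j_0-mU_{j_0,m}\ge\frac{j_0}j(j-mU_{j,m})>\Delta_0,\qquad\Delta_0=(1-C/a)\Delta.
$$

It follows that $P\{M\}\le6eP\{A_{\pi_0}\}$ for $\pi_0=(m,j_0,(j_0-\Delta_0)/m)$. The quantities $\mu,\nu,\Delta$ of $\pi_0$ differ from those of $\pi$ by factors $1+O(1/a)$. By (4.3) and $\Delta\le\sigma^2/2$, its level is $a+O(1)$. Its value of $\kappa$ is again of order $\sigma^2$, so (4.2) gives (4.5). $\square$

PROOF OF PROPOSITION 4. The distance $D$ is the $\ell^1$ distance between the points $(\log n,\log[s/(1-s)])$ of the plane. Skeleton triples with $w\le W$ are more than $\gamma/W$ apart. Hence

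$$
\text{a ball of radius }t\text{ contains at most }C(1+Wt)^2\text{ of them.}\tag{4.6}
$$

Fix $\pi\in\mathcal S$, and let $\pi'$ range over the later members, so that $a'\ge a$. Write $A=A_\pi=\{N\ge c\}$, $A'=A_{\pi'}=\{N'\ge c'\}$ and $D=D(\pi,\pi')$. We shall find absolute constants $D_0$ and $b>0$ such that

$$
P\{A'\mid A\}\le CP\{A'\}+Ce^{-(w'+D)/8}\qquad\text{if }D>D_0,\tag{4.7}
$$

$$
P\{A'\mid A\}\le Ce^{-(a'-a)/2-bwD}\qquad\text{if }D\le D_0.\tag{4.8}
$$

These imply the proposition. By (4.6), the exponential terms in (4.7) have a bounded sum over $\pi'$.

If $D\le D_0$, Lemma 2(ii) with the triples interchanged gives $\Delta'\le C\Delta a'/a$. Hence $c'\le Cca'/a$ and $w'\le Cwa'/a$. By (4.6), at most $C(1+j)^2(1+t)^2$ such triples satisfy $a'-a\le j$ and $wD\le t$. So the bounds in (4.8) also have a bounded sum. Altogether $\sum_{\pi'}P\{A'\mid A\}\le C(1+\Sigma_{\mathcal S})$, as required.

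To prove (4.7) and (4.8), let $f$ be the density equal to $c/\mu$ on $(0,s)$ and to $d/\nu$ on $[s,1)$. Put $f_j=f$ for $j\le n$ and $f_j=1$ for $j>n$, and let $L=\prod_jf_j(U_j)$. On $A$ we have $L=e^{a+\theta(N-c)}$, with $\infty\cdot0=0$. Define $f'$, $f'_j$ and $L'$ likewise.

*Distant pairs, neither sparse.* Let $d\tilde P=L\,dP$. Under $\tilde P$, the variable $N$ is binomial with mean $c$, so $\tilde P\{A\}\ge1/2$. The probability $P\{A'\mid N=j\}$ is nondecreasing in $j$, because lowering a coordinate preserves $A'$. As $L$ is a nondecreasing function of $N$,

$$
P\{A'\mid A\}\le\tilde P\{A'\mid A\}\le2\tilde P\{A'\}.
$$

Under $\tilde P$, the variable $N'$ is a sum of independent indicators with mean $\mu'+h$, where

$$
h=\Delta\,\frac{\operatorname{Cov}(N,N')}{\operatorname{Var}N}=\Delta e^{-D/2}\sqrt{\frac{\operatorname{Var}N'}{\operatorname{Var}N}},
$$

the moments being taken under $P$. Since $1/\operatorname{Var}N=1/\mu+1/\nu$ and $c<K\mu$, (4.1) gives $a\asymp\Delta^2/\operatorname{Var}N$ and $a\le C\Delta$. The same holds for $\pi'$. Therefore $h\le Ce^{-D/2}\Delta'$, and $\Delta'-h\ge1$ if $D_0$ and $a_0$ are large.

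For fixed $n'$ and $c'$, the level is convex in $\mu'$, with derivative $-\Delta'/\operatorname{Var}N'$. So the triple $(n',c',s'+h/n')$ has level at least $a'(1-C_1e^{-D/2})$, for an absolute $C_1$. Choose $D_0$ so that $C_1e^{-D_0/2}\le1/2$. Hoeffding's comparison and (4.2) give

$$
\tilde P\{A'\}\le CP\{A'\}\exp(C_1a'e^{-D/2}).
$$

If $a'\le e^{D/2}$, this is at most $CP\{A'\}$. Otherwise it is at most $Ce^{-a'/2}\le Ce^{-(w'+D)/8}$. This proves (4.7).

*Distant pairs, both sparse.* On $A\cap A'$, choose $c$ indices certifying $A$ and $c'$ indices certifying $A'$. The probability that disjoint choices exist is at most $P\{A\}P\{A'\}$.

Put $\bar\mu=(n\wedge n')(s\wedge s')$. Since $s,s'\le1/K$, we have $\bar\mu^2\le2e^{-D}\mu\mu'$. The probability that there are choices with exactly $j\ge1$ common indices is at most

$$
\frac{\bar\mu^j}{j!}\,\frac{\mu^{c-j}}{(c-j)!}\,\frac{\mu'^{\,c'-j}}{(c'-j)!}\le(2e^{-D})^{j/2}\sqrt{t_jt'_j},\qquad t_j=\frac{\mu^c}{c!}\binom cj\frac{\mu^{c-j}}{(c-j)!}.
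$$

Because $a\le c\log(c/\mu)$, we have $\mu^c/c!\le e^{c-a}$. Also $\mu^l/l!\le K^{-l}e^{K\mu}\le K^{-l}e^c$. Hence $t_j\le e^{-a-2c}K^j$, and similarly for $t'_j$.

For large $D_0$, the sum over $j\ge1$ is thus at most $Ce^{-D/2-a-c-c'}$. By (4.2), $e^{-a-c}\le CP\{A\}$. As $c'\ge w'$, (4.7) follows. This fixes $D_0$.

*Close pairs.* Put

$$
z_j=\int\sqrt{f_jf'_j},\qquad\bar f_j=\frac{\sqrt{f_jf'_j}}{z_j},\qquad H=\sum_j\int\big(\sqrt{f_j}-\sqrt{f'_j}\big)^2=2\sum_j(1-z_j).
$$

Let $\bar P$ be the product law with densities $\bar f_j$. Its density with respect to $P$ is $\sqrt{LL'}/\prod z_j$, and $\prod z_j\le e^{-H/2}$. Since $L'\ge e^{a'}$ on $A'$,

$$
P\{A\cap A'\}\le e^{-(a+a'+H)/2}\sum_{j\ge c}e^{-\theta(j-c)/2}\bar P\{N=j\}.\tag{4.9}
$$

Hölder's inequality gives $z_j^{3/2}\le\int f_j^{3/4}(f'_j)^{1/4}$, so $\int(\bar f_jf_j)^{1/2}\ge z_j$. Thus $\bar f_j$ is at least as close to $f_j$, in Hellinger distance, as $f'_j$ is. With $p=c/n$ and $p_j=\bar P\{U_j<s\}$, $j\le n$, it follows that

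$$
\big|\sqrt{p(1-p)}-\sqrt{p_j(1-p_j)}\big|\le\big|\sqrt p-\sqrt{p_j}\big|+\big|\sqrt{1-p}-\sqrt{1-p_j}\big|\le2\sqrt{1-z_j}.
$$

Squaring and summing gives $cd/n\le2\operatorname{Var}_{\bar P}N+4H$. Since $\kappa\le1+2cd/n$,

$$
\max_j\bar P\{N=j\}\le C(1+\operatorname{Var}_{\bar P}N)^{-1/2}\le C\sqrt{(1+H)/\kappa}.
$$

Now (4.9) and (4.2) yield $P\{A'\mid A\}\le Ce^{-(a'-a)/2-H/4}$. It remains to show that $H\ge wD/C$.

As $D\le D_0$, we have $n'\asymp n$, $\mu'\asymp\mu$, $\nu'\asymp\nu$ and, by Lemma 2(ii), $\Delta'\ge\Delta/C$. Hence

$$
\frac{\Delta'^2}{c'}\ge\frac{\Delta^2}{Cc},\qquad\frac{\Delta'^2}{\nu'}\ge\frac{\Delta^2}{C\nu},\qquad w'\ge\frac wC.
$$

Also,

$$
n\int(\sqrt f-1)^2=(\sqrt c-\sqrt\mu)^2+(\sqrt\nu-\sqrt d)^2\ge w/4,
$$

and likewise for $f'$. So the indices between $n$ and $n'$ contribute at least $w|\log(n/n')|/C$ to $H$.

Between $s$ and $s'$, one of $f,f'$ is above 1 and the other is below 1. On that interval,

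$$
(\sqrt f-\sqrt{f'})^2\ge\frac1C\Big(\frac{\Delta^2}{c\mu}+\frac{\Delta^2}{\nu^2}\Big).
$$

Let $D_2$ be the second term in the definition of $D$. Then $(n\wedge n')|s-s'|\ge D_2\mu\nu/(Cn)$. The indices $j\le n\wedge n'$ therefore contribute at least

$$
\frac{D_2\Delta^2}C\Big(\frac{1-s}c+\frac s\nu\Big)\ge\frac{D_2w}{4C},
$$

as is seen by considering $s\le1/2$ and $s>1/2$ separately. This proves (4.8). $\square$

PROOF OF THEOREM 2. Every $\pi'\in\mathcal T$ lies within distance $\gamma/w$ of a skeleton triple $\pi$ with $a\le a'$. Each such neighborhood contains only finitely many members of $\mathcal T$. Proposition 3 gives, for either array and every censorship model,

$$
P\{v_{c,n}<s\text{ for some }\pi\in\mathcal T\}\le C(\Sigma\wedge1).\tag{4.10}
$$

For the first array under $P_0$, this is the upper bound in (1.4). The Borel–Cantelli lemma, applied to the neighborhoods, gives the assertion for $\Sigma<\infty$.

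For $\mathcal S$ as in Proposition 4, the second-moment argument of Chung and Erdős (1952) gives

$$
P\Big\{\bigcup_{\pi\in\mathcal S}A_\pi\Big\}\ge\frac{\Sigma_{\mathcal S}^2}{C(\Sigma_{\mathcal S}+\Sigma_{\mathcal S}^2)}\ge\frac{\Sigma_{\mathcal S}\wedge1}{2C}.
$$

Either the sparse or the nonsparse triples carry at least half of $\Sigma$. Exhausting that class by finite sets proves the lower bound.

If $\Sigma=\infty$, the same bound holds after any finite set of triples is removed. So infinitely many $A_\pi$ occur with positive probability, and this probability is 1 by the Hewitt–Savage law. $\square$

PROOF OF THEOREM 1. By (3.1),

$$
B_n\subset\bigcup_{k=1}^n\Big(\Big\{V^-_{k,n}<\frac k{n\beta_{n,k}}\Big\}\cup\Big\{V^+_{k,n}>\frac k{n\alpha_{n,k}}\Big\}\Big),\tag{4.11}
$$

with equality almost surely under $P_0$. Choose the first of these events that occurs and apply (3.2). With conditional probability at least $1/6$, the completed sample violates the same bound. This proves (1.3).

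For (1.1) it suffices, by monotone convergence, to consider finitely many $n$. Since $V^+_{n,n}=1$, the event involving it is either empty or certain, and can be ignored. The other events in (4.11) have the form $\{v_{c,n}<s\}$, for one of the two arrays. Those with $s\le0$ are empty.

Suppose that one of them has $s\ge c/n$, or has level below $a_0$. Lowering $s$ until the level is $a_0$ and using (4.2), we see that $P_0\{\bigcup B_n\}$ exceeds a positive absolute constant. Then (1.1) is trivial.

Otherwise each array gives a finite admissible family $\mathcal T$. By (4.10) and (1.4),

$$
P\{v_{c,n}<s\text{ for some }\pi\in\mathcal T\}\le CP\Big\{\bigcup_{\pi\in\mathcal T}A_\pi\Big\}\le CP_0\Big\{\bigcup_nB_n\Big\}.
$$

Adding the bounds for the two arrays proves (1.1). To obtain (1.2), apply (1.1) with $I_{n,k}$ replaced by $[0,\infty]$ for $n<n_0$, and let $n_0\to\infty$. $\square$

**5. Supplementary remarks.**

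REMARK 1. For convex functionals and fixed $n$, the comparison holds with constant 1. If $F$ and $G$ are continuous, then (4.4) and $Ee^T=1$ give

$$
\rho_n(Z_{n-k,n})=E\Big\{\frac k{nU^*_{k+1}}\,\Big|\,\mathcal D\Big\},\qquad1\le k<n.
$$

By Jensen's inequality, every nonnegative convex function of this vector has expectation at most its expectation under $P_0$.

REMARK 2. Let $F$ be continuous, let $\Lambda=-\log(1-F)$, and let $\Lambda_n$ be the Nelson–Aalen estimator. Then

$$
|\Lambda_n(x)-\Lambda(x)+\log\rho_n(x)|\le\sum_{j>R_n(x)}\frac1{2j(j-1)}=\frac1{2R_n(x)}.
$$

Hence (2.4) and (2.5) also hold with $|\Lambda_n-\Lambda|$ in place of $|\rho_n-1|$.

REMARK 3. The proof of (1.3) conditions on the censoring variables. They may therefore have any joint law, as long as they are independent of the lifetimes. The proof of (1.1) uses exchangeability in Proposition 2, and we do not claim it for arbitrary censoring sequences. The constant 6 has not been optimized, and the value of $C_0$ given by the proof is too large for numerical use.

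REMARK 4. Theorem 1 describes the worst case. In a particular heavily censored model, the error at a given number at risk may be much smaller than under $P_0$. Divergence halves of integral tests therefore do not transfer, and the bands of Section 2.3 can be conservative. Bounds that depend on the data through Greenwood's variance estimator are outside the scope of the theorem.
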